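# Learning the Regressors: Minimax Estimation of a Gaussian Regression Slope over General Nuisance Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize how well a regression slope can be estimated when the outcome and treatment regressions lie in a common class that is bounded and star-shaped but otherwise arbitrary. The data are Gaussian, the $p$ controls have a known covariance matrix, and $\ln p=n^{o(1)}$. Take the worst case over covariance matrices with eigenvalues at most one. Then, up to a factor $n^{o(1)}$, the minimax risk for the slope equals $n^{-1/2}$ plus the minimax risk of selecting regressors that approximate the nuisance functions. A geometric complexity of the class determines both quantities. Thus double selection, with a suitable selection rule, attains the minimax exponent for every such class. Root-n estimation by any method requires that one can learn $n^{1+o(1)}$ regressors with approximation error $n^{-1/4+o(1)}$. For classes defined by bounds on the magnitudes of coefficients, the same results hold at the identity covariance matrix. The selection rule is not computationally efficient.

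## 1 Introduction

Estimating a regression slope with many controls requires some restriction on how the controls enter. Bradic, Chernozhukov, Newey and Zhu (2019), henceforth BCNZ, showed that approximation rates alone do not determine whether root-n estimation is possible. Suppose $s$ regressors approximate both nuisance functions at rate $s^{-\xi}$. The threshold is $\xi=1/4$ if it is known which regressors these are, and $\xi=1/2$ if it is not. Yet the nuisance functions can be estimated at the same rate in the two cases, apart from a logarithm.

Most models fall between these cases or outside both. They have groups, hierarchies, low rank structure, or features that must themselves be constructed. We ask what determines the rate for a general class, and whether the identity of the regressors is always the obstacle.

We show that it is. The main result compares estimation of the slope with the problem of choosing from the data a space $\hat V$ of regressors, under the loss

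$$(\text{approximation error of }\hat V)^2+\sqrt{\dim\hat V}/n. \tag{1.1}$$

The coefficients on the chosen regressors need not be estimated. Let $R_n$ and $S_n$ be the minimax risks for the slope and for (1.1), each in the worst case over known Gaussian designs with eigenvalues at most one. Suppose both nuisance functions lie in the same bounded star-shaped class and $\ln p=n^{o(1)}$. Then, up to factors $n^{o(1)}$,

$$R_n\approx n^{-1/2}+S_n\approx n^{-1/2}+r_n^2,\qquad\text{where }\ n r_n^2\approx\kappa(r_n). \tag{1.2}$$

Here $\kappa$ is a geometric complexity defined in Section 3. It has the role that metric entropy has in function estimation (Yang and Barron, 1999).

An estimator of the slope produces only one number, so it might seem able to avoid finding good regressors. Equation (1.2) shows that this gains no power of $n$. The familiar requirement that nuisance functions be *estimated* at rate $n^{-1/4}$ is replaced by the requirement that they be *approximated* at that rate by about $n$ learned regressors. This requirement is necessary and sufficient at the level of exponents.

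The central step is a selection rule. Failure of the lower bound supplies only weak information: a subspace that captures a possibly tiny fraction of the unexplained regression. A number of such subspaces that is polynomial in $n$ may be needed, each depending on the previous ones. Fresh data for every step would be too costly, and reusing data would overfit. We search over entire sequences of additions and deletions, with a penalty that increases slowly. This requires only $O(\ln^2 n)$ subsamples.

The final estimator has the double selection form of Belloni, Chernozhukov and Hansen (2014). Given the regressors, it is a second order estimator as in Robins et al. (2008), or a series estimator as in Donald and Newey (1994). The product rate condition of Chernozhukov et al. (2018) applies to general classes but is only sufficient. Sharp conditions for sparse classes are given by Cai and Guo (2017), BCNZ, and Liu, Wang and Wang (2023). Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) obtain sharp rates in terms of error budgets for black-box learners. Those rates concern the least favorable class with given budgets, whereas (1.2) holds class by class.

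Our complexity builds on the libraries of subspaces in Temlyakov (1998) and the penalty of Laurent and Massart (2000). The latter give upper bounds for quadratic functionals when a library that approximates the signal well is supplied. Here no such library is assumed. In the related problem of signal detection, Li and Neykov (2023) characterize rates for quadratically convex orthosymmetric sets. General sets are studied by Abdalla, Paouris and Vershynin (2026) and in arXiv:2612.47594, which characterizes the detection radius by moments of inner products under a prior. Our lower bound needs a link between such priors and libraries, which we prove in Appendix A.

Section 2 describes the two problems. Section 3 gives the lower bound. Section 4 describes the estimators, and Section 5 gives their properties and the equivalence.

## 2 A Regression Slope and the Problem of Learning Regressors

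Let $Y$ be an outcome, $D$ a treatment, and $Z\in\mathbb R^p$ a vector of controls. We write $|\cdot|$ for the Euclidean norm, $\Pi_V$ for orthogonal projection on $V$, and $\Pi_V^\perp=I-\Pi_V$.

**ASSUMPTION 1:** *The observations are i.i.d., $Z\sim N(0,\Sigma)$ with $0\preceq\Sigma\preceq I$ known, and*

$$D=Z'\pi+u,\qquad Y=Z'\zeta+\theta u+\varepsilon. \tag{2.1}$$

*The variables $Z,u,\varepsilon$ are independent. The errors are centered Gaussian with unknown variances in $[1/M,M]$, and $|\theta|\le M$, where $M\ge2$. Both $\zeta$ and $\pi$ lie in a known nonempty subset $F$ of the unit ball that is star-shaped: $tF\subset F$ for $0\le t\le1$.*

Thus $\theta$ is the coefficient of $D$ in the regression of $Y$ on $(D,Z)$. The class $F$ and the dimension $p$ may depend on $n$. Throughout, $n\ge3$ and $\ell=\ln(np)$. Constants $c,C>0$ depend only on $M$ and on any displayed subscripts.

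Write $Z=\Sigma^{1/2}X$ with $X\sim N(0,I)$, simulating the component of $X$ in the kernel of $\Sigma$. The model is then equivalent to one with identity design and class $G=\Sigma^{1/2}F$. We use this normalization and define

$$R_n(G)=\inf_{\hat\theta}\sup E|\hat\theta-\theta|.$$

For the second problem we observe $n$ copies of $(D,X)$ with $D=X'\gamma+N(0,\sigma^2)$, $\gamma\in G$, and $\sigma^2\in[1/M,2M^3]$. This range covers both equations in (2.1). Define

$$S_n(G)=\inf_{\hat V}\sup_{\gamma,\sigma}E\Big[|\Pi_{\hat V}^\perp\gamma|^2+\sqrt{\dim\hat V}/n\Big],$$

where $\hat V$ is a data dependent subspace. The selected regressors are the coordinates of $\Pi_{\hat V}X$.

We call $G$ *solid* if $\gamma\in G$ and $|\tilde\gamma_j|\le|\gamma_j|$ for all $j$ imply $\tilde\gamma\in G$. The ordered and approximately sparse classes of BCNZ are solid. So is any class defined by approximation with a prescribed family of supports.

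## 3 Lower Bounds on Convergence Rates

### 3.1 Library Complexity

A *block* is a pair $(U,x)$, where $U$ is a nonzero subspace and $x\ge1$. Its cost is

$$\omega(U,x)=\sqrt{x\dim U}+x.$$

A *library* is a finite family of blocks with $\sum e^{-x}\le1$. One can think of $x$ as the length of a description of $U$.

A library *covers* a set $T$ of unit vectors with constant $K$ if every $v\in T$ has a block with

$$K|\Pi_Uv|^2\ge\omega(U,x).$$

Let $\kappa(T)$ be the infimum of such constants, with $\kappa(\emptyset)=0$. A cheap block is required to capture only a small part of $v$. Define

$$\kappa_G(r)=\kappa\big(\{\gamma/|\gamma|:\gamma\in G,\ |\gamma|\ge r\}\big),\qquad r_n(G)=\inf\{r>0:\kappa_G(r)\le nr^2\}.$$

The function $\kappa_G$ is nonincreasing. Hence $r_n\le1$, and

$$r_n^2\le r_m^2\le(n/m)\,r_n^2\qquad(m\le n). \tag{3.1}$$

For example, suppose every element of $F$ is within $r/2$ of one of $e^H$ subspaces of dimension at most $k$, where $H\ge1$. For every contraction $A$, the images of these subspaces give

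$$\kappa_{AF}(r)\le\tfrac43\big(\sqrt{kH}+H\big).$$

For ordered regressors take $k\asymp r^{-1/\xi}$ and $H=1$, which gives $r_n^2\lesssim n^{-4\xi/(4\xi+1)}$. For approximate sparsity take $H\asymp k\ln p$, which gives $r_n^2\lesssim(\ln p/n)^{2\xi/(2\xi+1)}$. The exponents reach $1/2$ at the two thresholds of BCNZ.

### 3.2 Lower Bound for a General Class

**THEOREM 1:** *Under Assumption 1, for every $\delta\in(0,1)$,*

$$R_n(G)\ge c_\delta\big(n^{-1/2}+n^{-\delta}\ell^{-2}r_n(G)^2\big).$$

No convexity or symmetry is required. The proof constructs a least favorable prior from the absence of a covering library.

## 4 Estimation and Inference

We first describe the selection rule. Its inputs are numbers $r$ and $K\ge\max(1,nr^2)$, and for each subspace $V$ a library $\mathcal L_V$ of blocks orthogonal to $V$, with the following property:

$$\gamma\in G,\ |\Pi_V^\perp\gamma|\ge r\ \Longrightarrow\ K|\Pi_U\gamma|^2\ge\omega(U,x)\,|\Pi_V^\perp\gamma|^2\ \text{ for some }(U,x)\in\mathcal L_V. \tag{4.1}$$

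The proof of Theorem 2 constructs these inputs from $G$.

The rule has stages $e=1,1/2,1/4,\dots$, which continue while $e\ge e_*:=C_*\ell^6K/n$. Here $C_*$ is a large constant. Stage $e$ starts with the space $V_0$ selected so far, initially $\{0\}$. Its purpose is to reduce the squared approximation error from $e$ to $e/2$.

Within a stage, a *state* $\mathcal A$ is a set of blocks that are orthogonal to each other and to $V_0$. Let $V(\mathcal A)$ be their span together with $V_0$. A *move* either adds a block from $\mathcal L_{V(\mathcal A)}$ or deletes a block from $\mathcal A$. A *path* $P$ is a finite sequence of moves, and its length $|P|$ is the sum of their weights $x$.

Each stage starts from the empty state and has $J=\lceil\log_2(32K)\rceil$ rounds. Put $\tau=1/(8J)$. The sample is divided equally among all rounds of all stages. From a subsample of size $m$, with response vector $\mathbf D$, compute

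$$\hat s=\sum_iX_iD_i/|\mathbf D|,\qquad \hat E(U)=\frac{|\mathbf D|^2}{m^2}\big(|\Pi_U\hat s|^2-\dim U\big).$$

The statistic $\hat E(U)$ estimates $|\Pi_U\gamma|^2$. Let $\hat q(U,x)$ be $2K\hat E(U)/(e\,\omega(U,x))$ truncated to $[0,1]$, and put

$$\hat\Psi(\mathcal A)=\sum_{(U,x)\in\mathcal A}x\,\big(\hat q(U,x)-1/2\big).$$

In round $j$, follow a path from the current state that maximizes

$$\hat\Psi(\text{final state})-j\tau|P|\qquad\text{subject to }|P|\le4K/\tau. \tag{4.2}$$

After round $J$, replace $V_0$ by $V(\mathcal A)$. The output $\hat V$ is the last $V_0$. If its dimension exceeds $64K^2$ times the number of stages, output $\{0\}$ instead.

To estimate $\theta$, apply a selection rule to $(Y,X)$ and to $(D,X)$ on half the sample. Let $V$ be the sum of the two selected spaces. Split the other half into two nearly equal parts, with sample means $\mathbb E_1$ and $\mathbb E_2$. Define

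$$\hat C_{YD}=\mathbb E_1[YD]-\mathbb E_1[XY]'\,\Pi_V\,\mathbb E_2[XD],\qquad \hat\theta=\hat C_{YD}/\max(\hat C_{DD},1/M), \tag{4.3}$$

where $\hat C_{DD}$ is obtained by replacing $Y$ with $D$.

For inference in the root-n case there is a simpler final step. Select $V$ using $\lceil n/\ell\rceil$ observations. Let $\tilde\theta$ be the least squares coefficient of $D$ in the regression of $Y$ on $(D,\Pi_VX)$ in the remaining observations.

## 5 Large Sample Properties of the Estimators

Let $\bar r_n(G)=\sup_Vr_n(\Pi_V^\perp G)$.

**THEOREM 2:** *For every subset $G$ of the unit ball, the rule in Section 4 attains*

$$S_n(G)\le C\ell^6\big(\bar r_n(G)^2+1/n\big).$$

*If $G$ is solid, it attains $C\ell^8(r_n(G)^2+1/n)$ while selecting only a subset of the coordinates of $X$.*

**THEOREM 3:** *Under Assumption 1, the estimator (4.3) gives $R_{2n}(G)\le C(n^{-1/2}+S_n(G))$.*

We can now state the main result. Write $a_n\approx b_n$ if, for every $\delta>0$, the ratio $a_n/b_n$ eventually lies in $[n^{-\delta},n^\delta]$.

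**THEOREM 4:** *Suppose Assumption 1 holds and $\ln p=n^{o(1)}$. For every sequence of classes $F$, with suprema over $0\preceq\Sigma\preceq I$,*

$$\sup_\Sigma R_n(\Sigma^{1/2}F)\ \approx\ n^{-1/2}+\sup_\Sigma S_n(\Sigma^{1/2}F)\ \approx\ n^{-1/2}+\sup_\Sigma r_n(\Sigma^{1/2}F)^2.$$

*If $F$ is solid, then also $R_n(F)\approx n^{-1/2}+S_n(F)\approx n^{-1/2}+r_n(F)^2$. The estimators of Section 4 attain these rates.*

In particular, suppose any method has risk $O(n^{-1/2})$ uniformly over the class and over these designs. Then the rule in Section 4 selects $n^{1+o(1)}$ regressors that approximate both nuisance functions within $n^{-1/4+o(1)}$, with probability tending to one. In the other direction, a logarithmic margin is enough for ordinary least squares inference.

**COROLLARY 5:** *Under Assumption 1, if $\ell^7(\bar r_n(G)^2+1/n)=o(n^{-1/2})$, then*

$$\sqrt n\,(\sigma_u/\sigma_\varepsilon)(\tilde\theta-\theta)\xrightarrow{d}N(0,1)$$

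*uniformly over the model, and the usual $t$ interval has asymptotically correct coverage.*

This is the same limit as for least squares with $\zeta$ and $\pi$ known.

For classes that are not solid, the supremum over designs cannot be removed. At one particular design, a low dimensional part of the regression can reveal the bias caused by another part that cannot be learned.

**PROPOSITION 6:** *For large $n$ and $p=n+n^3$, there is a star-shaped subset $G$ of the unit ball with $R_n(G)\le Cn^{-1/2}$ and $S_n(G)\ge cn^{-1/3}$.*

Theorem 4 does not decide root-n consistency within a factor $n^{o(1)}$ of the boundary. We also leave open the corresponding characterizations for unknown $\Sigma$ and for two different nuisance classes.

## A Proofs for Section 3

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. We use the Donsker–Varadhan inequality $E_Ph\le \mathrm{KL}(P\|Q)+\ln E_Qe^h$.

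**Lemma A.1.** *Let $T$ be a set of unit vectors in $\mathbb R^p$, let $1\le K<\kappa(T)$, and let $\delta\in(0,1)$. There is a finitely supported distribution on $T$ whose independent draws $v,\tilde v$ satisfy*

$$Ee^{s\langle v,\tilde v\rangle}\le\sqrt e,\qquad s=c_\delta K^{1-\delta}/\ell^2.$$

*Proof.* **Step 1: a prior with small projections.** Let $T_0\subset T$ be a $1/(2\sqrt K)$-net of size at most $(1+4\sqrt K)^p$. A library covering $T_0$ with constant $K/4$ would cover $T$ with constant $K$, by the triangle inequality. So no such library exists.

Put $h=1+\ln|T_0|$ and $B=K/(4(1+\ln h))$. The single block $(\mathbb R^p,1)$ shows that $K\le\sqrt p+1$. Hence $B\ge K/(C\ell)$. If $B<2$, the lemma holds for a point mass when $c_\delta$ is small, so assume $B\ge2$.

We claim there is a nonempty $T_1\subset T_0$ such that $\xi=\sqrt B\,v$, with $v$ uniform on $T_1$, satisfies

$$P\big(|\Pi_U\xi|^2\ge\omega(U,x)\big)\le e^{-x}\qquad\text{for all blocks }(U,x). \tag{A.1}$$

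Otherwise we can repeatedly choose a block violating (A.1) for the remaining points, and remove the points with $B|\Pi_Uv|^2\ge\omega(U,x)$. The fractions removed sum to at most $\sum_{i\le|T_0|}1/i\le h$. Thus $\sum e^{-x}\le h$. Adding $\ln h$ to each $x$ gives a library covering $T_0$ with constant $B(1+\ln h)=K/4$, a contradiction.

**Step 2: random quadratic forms.** Let $0\preceq A\preceq I$ be a random matrix whose mutual information with $\xi$ is at most $\mathcal I$. We claim

$$E\,\xi'A\xi\le C\ell\,\big(1+\mathcal I+E\|A\|^2\big). \tag{A.2}$$

Let $x(U,\xi)$ be the least $x\ge1$ with $|\Pi_U\xi|^2\le\omega(U,x)$. For fixed $U$, (A.1) gives $Ee^{x(U,\xi)/2}\le e$. For $U$ a function of $A$, Donsker–Varadhan therefore gives $Ex(U,\xi)\le2(\mathcal I+1)$. By Cauchy–Schwarz,

$$E|\Pi_U\xi|^2\le\sqrt{2(\mathcal I+1)E\dim U}+2(\mathcal I+1).$$

Apply this to the span of the eigenvectors of $A$ with eigenvalue above $y$. Its dimension is at most $\min(p,\|A\|^2/y^2)$. Integrating over $y\in(0,1)$ proves (A.2).

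**Step 3: the prior is hard to detect.** Let $Y_t=t\xi+\sqrt t\,g$, with $g$ standard Gaussian. Let $m_t$ and $C_t$ be the posterior mean and covariance of $\xi$, and put $\phi(t)=E|m_t|^2\le B$. Write $\mathrm{KL}(t)$ for the divergence of the law of $Y_t$ from $N(0,tI)$. We use the standard identities (Guo, Shamai and Verdú, 2005; Eldan, 2013)

$$\phi'(t)=E\|C_t\|^2,\qquad \mathrm{KL}(t)=\tfrac12\int_0^t\phi.$$

Let $t_0=c_\delta/(\ell B^\delta)\le1$. We show that $t_0\phi(t_0)<1$ when $c_\delta$ is small.

Suppose not, so that $\phi(t_0)\ge1$. Put $\Lambda=4^{1/\delta}$. Among the first $\lceil\delta\log_4B\rceil$ intervals $[4^it_0,4^{i+1}t_0]$, there is one on which $\phi$ grows by a factor of at most $\Lambda$. Call it $[t_1,4t_1]$. The mean value theorem on $[t_1,2t_1]$ gives a $t\le4c_\delta/\ell$ with

$$\phi(2t)\le\Lambda\phi(t),\qquad t\phi'(t)\le2\Lambda\phi(t),\qquad L:=t\phi(t)\ge1.$$

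Conditional on $\xi$, the log likelihood ratio of $Y_t$ is a convex function of $g$. Its gradient is $a=\sqrt t\,m_t$ and its Hessian is $H=tC_t$. We have $E|a|^2=L$ and $E\|H\|^2\le2\Lambda L$.

Let $\bar H=E[H\mid\xi]$. Let $(\tilde Y_t,\tilde a,\tilde H)$ be a conditionally independent copy given $\xi$. Lemma C.2 with $\eta=1/(4\Lambda)$, averaged over $\xi$, gives

$$L/2\le E\langle a,\tilde a\rangle+C_\delta E\langle\bar H,\tilde H\rangle. \tag{A.3}$$

Let $A$ be $\tilde H$ with its eigenvalues truncated at one. Let $\Pi$ project on the span of $\tilde a$ and the eigenvectors of $\tilde H$ with eigenvalue above one. Gaussian integration by parts gives $\bar H=E[ag'\mid\xi]$. Bessel's inequality then gives $E\|\Pi\bar H\|^2\le E|\Pi a|^2$. Consequently,

$$E\langle a,\tilde a\rangle\le\sqrt{L\,E|\Pi a|^2},\qquad E\langle\bar H,\tilde H\rangle\le E\langle H,A\rangle+\sqrt{2\Lambda L\,E|\Pi a|^2}.$$

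Draw $\xi^*$ from the posterior given $Y_t$, independently of everything else. It has the same law as $\xi$, and $tE[\xi^*\xi^{*\prime}\mid Y_t]=aa'+H$. By data processing and sufficiency of $Y_t+\tilde Y_t$,

$$I(\xi^*;\tilde Y_t)\le I(Y_t;\tilde Y_t)\le\mathrm{KL}(2t)\le\Lambda L.$$

Also $E\|A\|^2$ and $E\|\Pi\|^2$ are at most $1+2\Lambda L$. Thus (A.2) gives

$$E|\Pi a|^2+E\langle H,A\rangle\le tE\,\xi^{*\prime}(\Pi+A)\xi^*\le C_\delta\,\ell tL.$$

Substitution in (A.3) yields $1\le C_\delta(\sqrt{\ell t}+\ell t)$. This is false for small $c_\delta$. Hence $\mathrm{KL}(t_0)\le1/2$.

**Step 4: passage to a second moment.** Let $\mathcal W$ be the support of $\sqrt{t_0}\,\xi$. Choose a distribution $\nu$ on $\mathcal W$ minimizing $\mu=E_{\nu\otimes\nu}e^{\langle w,\tilde w\rangle/2}$. For $z\in\mathbb C^p$ put $\Phi(z)=E_\nu e^{z'\tilde w/2}$. The first order condition gives $\Phi(w)\ge\mu$ for every $w\in\mathcal W$.

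Let $g,\tilde g$ be independent standard Gaussian vectors. The law of $g+i\tilde g$ is invariant under multiplication by a unit complex number, and $\ln|\Phi|$ is subharmonic on complex lines. Therefore

$$E\ln|\Phi(w+g+i\tilde g)|^2\ge2\ln\mu\qquad(w\in\mathcal W).$$

A Gaussian integral gives $E|\Phi(g+i\tilde g)|^2=\mu$. Donsker–Varadhan now yields $\mathrm{KL}(t_0)\ge2\ln\mu-\ln\mu$. So $\mu\le\sqrt e$. Finally $t_0B/2\ge c_\delta K^{1-\delta}/\ell^2$ after adjusting $c_\delta$, and Jensen's inequality allows the exponent to be decreased. $\square$

**Proof of Theorem 1.** The bound $cn^{-1/2}$ follows from the parametric submodel $\zeta=\pi=0$. It implies the theorem if $nr_n^2\le1$.

Otherwise take $r<r_n(G)$ with $K=nr^2\ge1$. Then $K<\kappa_G(r)$. Take the prior and the number $s\le K$ from Lemma A.1. All moments of $\langle v,\tilde v\rangle$ are nonnegative, so $Ee^{s|\langle v,\tilde v\rangle|}\le2\sqrt e$.

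We use a covariance perturbation of the kind in Cai and Guo (2017) and BCNZ. Put $\eta^2=s/(16n)$, so that $\eta v\in G$. Under the null, let $(Y,D,X)$ be standard Gaussian. Under the alternative indexed by $v$, set

$$\zeta=\pi=\eta v,\qquad \sigma_u^2=1-\eta^2,\qquad \theta=-\frac{\eta^2}{1-\eta^2},\qquad \sigma_\varepsilon^2=\frac{1-2\eta^2}{1-\eta^2}.$$

These values are admissible because $\eta^2\le1/16$. The covariance of $(Y,D,X)$ is $I+\Delta_v$, where the only nonzero blocks of $\Delta_v$ are $\mathrm{Cov}(X,Y)=\mathrm{Cov}(X,D)=\eta v$ and their transposes. The null expectation of a product of two likelihood ratios is

$$\det(I-\Delta_v\Delta_{\tilde v})^{-n/2}=(1-2\eta^2\langle v,\tilde v\rangle)^{-n}\le e^{s|\langle v,\tilde v\rangle|/4}.$$

Its average is at most $(2\sqrt e)^{1/4}<1.35$. The null and the mixture are therefore within total variation distance $0.3$. Their slopes differ by at least $\eta^2$, so $R_n(G)\ge\eta^2/3$. Use $K\le n$ and let $r\uparrow r_n(G)$. $\square$

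## B Proofs for Section 5

Until the proof of Theorem 2, suppose $e_*\le1$. Then $n\ge C_*\ell^6$, there are $O(\ln^2 n)$ rounds in all, $m\ge cn/\ell^2$, and $\tau\ge c/\ell$. In stage $e$ define

$$q(U,x)=\min\Big\{1,\frac{2K|\Pi_U\gamma|^2}{e\,\omega(U,x)}\Big\},\qquad \Psi(\mathcal A)=\sum_{(U,x)\in\mathcal A}x\,\big(q(U,x)-1/2\big).$$

Let $\Delta(P)$ and $\hat\Delta(P)$ be the changes in $\Psi$ and $\hat\Psi$ along a path $P$.

**Lemma B.1.** *Let $\eta=\tau/5$ and let $C_*$ be large. In any round, conditional on earlier rounds, with probability at least $1-n^{-2}$,*

$$|\hat\Delta(P)-\Delta(P)|\le\eta|P|\quad\text{for every path from the current state.}$$

*Proof.* Let $\sigma_D^2=\mathrm{Var}(D)$. Given $\mathbf D$, the vector $\hat s$ is Gaussian with mean $|\mathbf D|\gamma/\sigma_D^2$ and covariance $I-\gamma\gamma'/\sigma_D^2$. The square root of this covariance is $I-b\gamma\gamma'$ with $0\le b\le1/\sigma_D^2$. Hence

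$$\hat s=a\gamma+g,\qquad a=|\mathbf D|/\sigma_D^2-b\langle\gamma,g\rangle,\qquad g\sim N(0,I).$$

Put $\rho=a|\mathbf D|/m$ and $\hat\lambda=m^2e/(2K|\mathbf D|^2)$. Gaussian and chi-square tail bounds show that, with probability at least $1-n^{-2}/2$,

$$|\rho-1|\le C\sqrt{\ell/m},\qquad \hat\lambda\ge\lambda:=cC_*\ell^4. \tag{B.1}$$

For a block of cost $\omega$, let $y$ and $\hat y$ be $q$ and $\hat q$ before truncation. Then

$$\hat y=\rho^2y+\frac{2\rho\sqrt y\,z}{\sqrt{\hat\lambda\omega}}+\frac{\chi}{\hat\lambda\omega}.$$

Here $\chi=|\Pi_Ug|^2-\dim U$, and $z$ is the component of $g$ along $\Pi_U\gamma$, taken to be zero if that vector vanishes.

Call the block *bad* if $|z|>c_0\eta\sqrt{\lambda\omega}$ or $|\chi|>c_0\eta\lambda\omega$. On (B.1), a block that is not bad has $|\hat y-y|\le Cc_0\eta(1+y)$ when $C_*$ is large. For small $c_0$ this implies $|\hat q-q|\le\eta/4$.

We have $\omega\ge x$ and $P(|\chi|>2\sqrt{t\dim U}+2t)\le2\exp(-t)$. A block is therefore bad with probability at most $\exp(-c\eta^2\lambda x)$. These events are independent for orthogonal blocks.

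Consider a fixed orthogonal family with total weight at most $w$. It has at most $w$ members. By exponential Markov, the weight of its bad members exceeds $\eta w/4$ with probability at most

$$2^w\exp(-c\eta^3\lambda w/4)\le\exp(-5\ell w).$$

Outside that event and on (B.1), $\sum x|\hat q-q|\le\eta w/2$.

The difference $\hat\Delta(P)-\Delta(P)$ involves two such families with $w=|P|$: the original blocks that were deleted, and the added blocks that survive. A state has at most $p$ blocks. Thus the moves available from any state satisfy $\sum\exp(-5\ell x)\le4n^{-5}$. It follows that $\sum_{P\ne\emptyset}\exp(-5\ell|P|)\le8n^{-5}$. A union bound completes the proof. $\square$

**Lemma B.2.** *Suppose $|\Pi_{V_0}^\perp\gamma|^2\le e$ and the event in Lemma B.1 holds in each round of stage $e$. Then the stage adds at most $64K^2$ dimensions and leaves squared approximation error at most $e/2$.*

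*Proof.* Let $\mathcal A_j$ be the state after round $j$, and define

$$s_j=\sup_P\{\Delta(P)-j\tau|P|\}\ge0,$$

where the supremum is over all paths from $\mathcal A_j$. Orthogonality and $x\le\omega$ give $\Psi\le2K$ for every state. Hence $s_0\le2K$. We show inductively that $s_j\le s_{j-1}/2$.

For paths from $\mathcal A_{j-1}$ write $v(P)=\Delta(P)-j\tau|P|$. The increase in the penalty gives

$$v(P)\le s_{j-1}-\tau|P|. \tag{B.2}$$

The chosen path $\hat P$ does at least as well in (4.2) as the empty path, so $v(\hat P)\ge-\eta|\hat P|$. By (B.2), $|\hat P|\le d:=s_{j-1}/(\tau-\eta)$.

Let $P$ be any extension of $\hat P$ with $v(P)\ge v(\hat P)$. Again by (B.2),

$$|P|\le(s_{j-1}+\eta d)/\tau=d\le4K/\tau.$$

So $P$ was feasible in (4.2), and optimality of $\hat P$ gives

$$v(P)-v(\hat P)\le\eta(|P|+|\hat P|)\le2\eta d=s_{j-1}/2.$$

This proves the induction. In particular $s_J<1/8$, and the final penalty is $J\tau=1/8$.

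If the squared error were still at least $e/2\ge r^2$, then (4.1) would supply a block with $q=1$. Adding it would show $s_J\ge3/8$, which is impossible.

If a retained block had $q\le1/4$, deleting it would show $s_J\ge1/8$. So every retained block has $\omega\le8K|\Pi_U\gamma|^2/e$. Summing gives $\sum\omega\le8K$, and hence $\sum\dim U\le\sum\omega^2\le64K^2$. $\square$

The passage from weak to strong approximation is in the spirit of boosting (Schapire, 1990). The use of deletions follows forward-backward selection (Zhang, 2011).

**Lemma B.3.** *If $T$ is invariant under sign changes of coordinates and is covered with constant $K$, then a library of coordinate subspaces covers it with constant $C\ell^2K$.*

*Proof.* Fix $v\in T$ and give its coordinates independent random signs, obtaining $v^*\in T$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), for each block,

$$P\Big(|\Pi_Uv^*|^2>\sum_j(\Pi_U)_{jj}v_j^2+C_0|v|_\infty^2\,\omega(U,x)\Big)<e^{-x}.$$

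Some choice of signs avoids all these events. If $|v|_\infty^2\le1/(2C_0K)$, it follows that some block has $\sum_j(\Pi_U)_{jj}v_j^2\ge\omega(U,x)/(2K)$.

Let $k=\dim U$. For dyadic $d<2p$, let $I_d(U)$ index the $\min(d,p)$ largest diagonal entries of $\Pi_U$. The $j$th largest entry is at most $\min(1,k/j)$. So for some $d$,

$$\min(1,k/d)\,|v_{I_d(U)}|^2\ge\omega(U,x)/(C\ell K).$$

Also $\min(1,k/d)(\sqrt{dx}+x)\le\omega(U,x)$. Hence $|v_{I_d(U)}|^2\ge(\sqrt{dx}+x)/(C\ell K)$.

Use all the sets $I_d(U)$, with weights $x+C\ell$. Add all single coordinates with weight $C\ell$, which handle the vectors with $|v|_\infty^2>1/(2C_0K)$. This is the required library. $\square$

**Proof of Theorem 2.** Put $r^2=2\bar r_n(G)^2+1/n$ and $K=2nr^2$. For every $V$ we have $\kappa_{\Pi_V^\perp G}(r)<K$. Choose a covering library, replace each $U$ by $\Pi_V^\perp U$, and discard zero subspaces. This does not increase costs or decrease the projection of a vector orthogonal to $V$. Thus (4.1) holds.

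If $e_*>1$, the output $\{0\}$ satisfies the stated bound. Otherwise Lemmas B.1 and B.2 give squared error at most $e_*$ with probability at least $1-1/n$. The squared error never exceeds one, and the dimension never exceeds $C\ell K^2$. The risk is therefore at most $C\ell^6K/n$.

If $G$ is solid, take $r^2=2r_n(G)^2+1/n$ and $K=C\ell^2nr^2$, and use Lemma B.3. For coordinate subspaces $V$ we have $\Pi_V^\perp G\subset G$. So (4.1) holds with coordinate blocks at every state the rule can reach, and the same argument applies. $\square$

**Proof of Theorem 3.** Condition on $V$. The means of $\hat C_{YD}$ and $\hat C_{DD}$ are

$$\theta\sigma_u^2+\langle\Pi_V^\perp\zeta,\Pi_V^\perp\pi\rangle\qquad\text{and}\qquad\sigma_u^2+|\Pi_V^\perp\pi|^2. \tag{B.3}$$

The covariance matrices of $XY$ and $XD$ are bounded by $CI$. By independence of the two parts, both variances are at most $C(1/n+\dim V/n^2)$. Since the denominator in (4.3) is at least $1/M$,

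$$E\big[|\hat\theta-\theta|\mid V\big]\le C\big(n^{-1/2}+\sqrt{\dim V}/n+|\Pi_V^\perp\zeta|^2+|\Pi_V^\perp\pi|^2\big).$$

Take expectations and optimize over selection rules. $\square$

**Proof of Theorem 4.** Every $\Pi_V^\perp\Sigma^{1/2}$ equals an orthogonal matrix times $\tilde\Sigma^{1/2}$ for some $\tilde\Sigma\preceq I$. The complexity $\kappa$ is invariant under orthogonal maps. Hence $\sup_\Sigma\bar r_n(\Sigma^{1/2}F)=\sup_\Sigma r_n(\Sigma^{1/2}F)$. Now combine Theorems 1–3, using (3.1) to compare sample sizes. For solid $F$ use the second part of Theorem 2. $\square$

**Proof of Corollary 5.** By Theorem 2 and (3.1), $\dim V=o_p(n)$ and both squared approximation errors are $o_p(n^{-1/2})$, uniformly over the model.

Given $V$, the regression of $Y$ on $(D,\Pi_VX)$ is a classical Gaussian linear model. Its slope is the ratio of the two quantities in (B.3), which is $\theta+o_p(n^{-1/2})$. Its $t$ statistic has an exact Student distribution with $n-o_p(n)$ degrees of freedom. Its standard error is $(\sigma_\varepsilon/\sigma_u)n^{-1/2}(1+o_p(1))$. Both conclusions follow. $\square$

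**Proof of Proposition 6.** Put $H=n^{2/3}$, $d=n^3$ and $\varrho^2=n^{-1/3}/4$. For $j\le e^H$, draw independent uniform unit vectors $a_j\in\mathbb R^n$ and $b_j\in\mathbb R^d$. With probability tending to one:

(i) $|\langle a_i,a_j\rangle|+|\langle b_i,b_j\rangle|\le C\sqrt{H/n}$ for all $i\ne j$;

(ii) every subspace $W$ of dimension at most $d/100$ has $|\Pi_Wb_j|^2\ge1/2$ for at most $Cd$ indices $j$.

Property (i) is a union bound. For (ii), take a $1/10$-net of these projections in operator norm, of size at most $e^{C'd^2}$. For each net element $\Pi$, $P(|\Pi b_j|\ge1/2)\le e^{-cd}$. So (ii) fails with probability at most $e^{C'd^2}(e^{H-cd})^{Cd}$, which tends to zero for large $C$.

Fix such vectors and let $G=\{t\varrho(a_j,b_j):0\le t\le1,\ j\le e^H\}$. Let $V$ be spanned by the first $n$ coordinates. By (i), $|\zeta'\pi-2\zeta'\Pi_V\pi|\le Cn^{-1/2}$ on $G\times G$. Thus (4.3), with $2\Pi_V$ in place of $\Pi_V$, has risk $O(n^{-1/2})$.

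Now let $\gamma=\varrho(a_j,b_j)$ with $j$ uniform and $\sigma=1$. The data carry information at most $n\varrho^2=H/4$ about $j$. By (ii), a subspace of dimension at most $d/100$ has squared error below $\varrho^2/2$ for at most $Cd$ indices. Larger subspaces have loss above $\varrho^2/2$ from their dimension alone. By Fano's inequality for lists, the loss is below $\varrho^2/2$ with probability at most $(H/4+\ln2)/(H-\ln(Cd)-1)\le1/2$. Hence $S_n(G)\ge\varrho^2/4$. $\square$

## C Some General Lemmas

Lemma C.2 is an analogue for convex functions of the theorem of Benjamini, Kalai and Schramm (1999) on monotone functions. The analogy between convexity and monotonicity is developed by De, Nadimpalli and Servedio (2021).

Notation in this appendix is local. Write $\|\cdot\|_1$ for the nuclear norm, $[\![X]\!]=(E\|X\|^2)^{1/2}$, and $|X|=(XX')^{1/2}$ for a matrix $X$. Let $H_-$ be the negative part of a symmetric matrix $H$. The Hermite tensor is $h_N(g)=E_{\tilde g}(g+i\tilde g)^{\otimes N}$.

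**Lemma C.1.** *For every $N\ge1$ there is $c_N>0$, independent of $p$, with the following property. If $\Theta$ is a symmetric tensor of order $N+2$ on $\mathbb R^p$ and $H(g)=\Theta(h_N(g),\cdot,\cdot)$, then $[\![H_-]\!]\ge c_N[\![H]\!]$.*

*Proof.* For odd $N$, use $H(-g)=-H(g)$. Let $N=2b$, and suppose there is a sequence of tensors of unit Euclidean norm with $[\![H_-]\!]\to0$. Constants below depend only on $N$.

Take independent standard Gaussian vectors $g_1,\dots,g_{N+1}$. For $t\in\mathbb R^N$ define

$$H_t=E_{\tilde g}\,\Theta\Big(\big(\textstyle\sum_{j\le N}t_j(g_j+i\tilde g_j)\big)^{\otimes N},\cdot,\cdot\Big).$$

This is a homogeneous polynomial in $t$, and it has the law of $|t|^NH$. For $U\subset[N]$ we have $E[H_t\mid g_U]=H_{t_U}$, where $t_U$ sets the other coordinates to zero.

Let $J=\Theta(g_1,\dots,g_N,\cdot,\cdot)$, so $[\![J]\!]=1$. For uniform signs $s$,

$$N!\,J=E_s[s_1\cdots s_NH_s],\qquad E_sH_s=\sum_{W\subset[N],\,|W|=b}Q_W.$$

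To obtain the second formula, note that only monomials with all exponents even survive, and each involves at most $b$ indices. Divide each coefficient equally among the $b$-sets containing its indices. Then $Q_W=Q(g_W)$ for one function $Q$ that is symmetric in its arguments, and $[\![Q]\!]\le C$.

**Step 1: two consequences of approximate positivity.** For $A\succeq0$, Hölder's inequality for Schatten norms, applied to $A^{1/2}(A^{1/2}|X|^{1/2})|X|^{1/2}$, gives

$$\|AX\|_1^2\le\|A\|\,\|X\|\,\langle A,|X|\rangle.$$

Apply this to the positive part of $H_t$. For $|t|^2\le N$ and $[\![X]\!]\le C$, we get

$$(E\|H_tX\|_1)^2\le C\,E\langle H_t,|X|\rangle+o(1). \tag{C.1}$$

Averaging over $t=s$ yields the first consequence:

$$|E\langle X,J\rangle|^2\le C\sum_{W\subset[N],\,|W|=b}E\|Q_WX\|_1+o(1). \tag{C.2}$$

Next let $A=A(g_U)\succeq0$, with $U\subset[N]$, $|U|<b$ and $[\![A]\!]\le C$. Let $t$ be $s$ with its coordinates in $U$ multiplied by $\rho\in(0,1)$. Then $E\langle H_t,A\rangle=E\langle H_{t_U},A\rangle\le C\rho^{2b}$. Also $E_s[s_1\cdots s_NH_t]=\rho^{|U|}N!\,J$. So (C.1) gives $\rho^{|U|}E\|AJ\|_1\le C\rho^b+o(1)$. Since $\rho$ is arbitrary,

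$$E\|AJ\|_1\to0. \tag{C.3}$$

**Step 2: nearly orthogonal projections.** For $b$-sets $W\subset[N+1]$ put $R_W=Q(g_W)^2$. For $|U|<b$ put $R_U=E[R_W\mid g_U]$, which does not depend on the choice of $W\supset U$. Let $\bar R_W=\sum_{U\subsetneq W}R_U$. Let $\Pi_W$ project on the positive eigenspace of $R_W-\tau\bar R_W$.

The function $\psi(\tau)=E\operatorname{tr}(R_W-\tau\bar R_W)_+$ lies in $[0,C]$, and

$$\psi(\tau/2)-\psi(\tau)\ge(\tau/2)\,E\langle\Pi_W,\bar R_W\rangle.$$

Fix $\eta\in(0,1)$. Summing over dyadic $\tau$ shows that some $\tau\ge1$, bounded in terms of $\eta$ and $N$, has $\tau E\langle\Pi_W,\bar R_W\rangle\le\eta^2$. By symmetry the same $\tau$ works for every $W$.

Put $\Lambda_W=(\tau\bar R_W)^{1/2}$. Since $E[R_U\mid g_{W'}]=R_{U\cap W'}$,

$$[\![\Lambda_W\Pi_{W'}]\!]\le C\eta\ \text{ for all }W,W',\qquad [\![Q_W\Pi_{W'}]\!]\le\eta\ \text{ for }W\ne W'. \tag{C.4}$$

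For $z$ in the kernel of $\Pi_W$ we have $|Q_Wz|\le|\Lambda_Wz|$. Hence $Q_W(I-\Pi_W)=O_W\Lambda_W(I-\Pi_W)$ for a contraction $O_W$, and so

$$[\![Q_W(I-\Pi_W)-O_W\Lambda_W]\!]\le C\eta. \tag{C.5}$$

For $W\subset[N]$, the nuclear norm triangle inequality and (C.3) give

$$E\|\Lambda_WJ\|_1\le\sqrt\tau\sum_{U\subsetneq W}E\|R_U^{1/2}J\|_1\to0.$$

Take $X=(I-\sum_{W\subset[N]}\Pi_W)J$. By (C.4) and (C.5), each $E\|Q_WX\|_1$ is at most $C\eta+o(1)$. Thus (C.2) gives

$$\binom Nb E\|\Pi_WJ\|^2=1+O(\sqrt\eta)+o(1). \tag{C.6}$$

Now take $X=\Pi_{W'}\Pi_WJ$ for distinct $W,W'\subset[N]$. We have $[\![Q_{W''}\Pi_{W'}\Pi_W]\!]\le C\eta$ for every $W''$. For $W''\ne W'$ this follows from (C.4). For $W''=W'$, write $Q_{W'}\Pi_{W'}=Q_{W'}-Q_{W'}(I-\Pi_{W'})$ and use (C.4) and (C.5). Hence (C.2) gives

$$E\langle\Pi_WJ,\Pi_{W'}J\rangle=O(\sqrt\eta)+o(1). \tag{C.7}$$

**Step 3: there are too many such projections.** Let $v=\Theta(g_1,\dots,g_{N+1},\cdot)$, so $E|v|^2=1$. Any two $b$-sets in $[N+1]$ miss a common index. By symmetry of $\Theta$ we may relabel that index as $N+1$. Since $v=Jg_{N+1}$, integrating out $g_{N+1}$ shows that (C.6) and (C.7) hold with $v$ in place of $J$, for all $b$-sets in $[N+1]$. Therefore

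$$0\le E\Big|v-\sum_{W\subset[N+1],\,|W|=b}\Pi_Wv\Big|^2=1-\frac{\binom{2b+1}{b}}{\binom{2b}{b}}+O(\sqrt\eta)+o(1).$$

The ratio equals $(2b+1)/(b+1)\ge3/2$. This is a contradiction for small $\eta$. $\square$

**Lemma C.2.** *For every $\eta>0$ there is $C_\eta$, independent of $p$, such that every smooth convex $f$ with bounded derivatives of all positive orders satisfies*

$$E|\nabla f(g)|^2\le|E\nabla f(g)|^2+C_\eta\|E\nabla^2f(g)\|^2+\eta\,E\|\nabla^2f(g)\|^2.$$

*Proof.* Expand $\nabla^2f=\sum_{N\ge0}H_N$ by Hermite degree, and normalize $\sum[\![H_N]\!]^2=1$. Then

$$E|\nabla f|^2-|E\nabla f|^2=\sum_{N\ge0}\frac{[\![H_N]\!]^2}{N+1}.$$

If the lemma failed, there would be a sequence with $\|H_0\|\to0$ along which this sum is at least $\eta$.

Each $H_N$ has the form in Lemma C.1, with $\Theta=E\nabla^{N+2}f/N!$. For $0<\rho<1$, the matrix $\sum\rho^NH_N$ is an average of Hessians of $f$, so it is positive semidefinite. Lemma C.1 therefore gives

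$$c_N[\![H_N]\!]\le\rho^{-N}\sum_{j<N}[\![H_j]\!]+\rho.$$

By induction, $[\![H_N]\!]\to0$ for each fixed $N$. The sum above then tends to zero, a contradiction. $\square$
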